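\documentclass[10pt,conference,compsocconf,letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1:} }{\hfill$\square$\par\smallskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\MI}{\mathrm{I}}

\title{Polynomial Inapproximability of the Directed Connectivity Preserving Minimum Cut Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A defense against a flooding attack has to block hostile traffic and leave a route open for legitimate traffic. In a weighted directed network, the simplest model of this task is the 3-node {\em Connectivity Preserving Minimum Edge Cut (CPMEC)} problem. Duan, Jafarian, Al-Shaer and Xu proved that it has no $\alpha\log n$ approximation, for some constant $\alpha$, unless $P=NP$. We replace the logarithm by a power of $n$. For every $\epsilon>0$, the directed problem cannot be approximated within $n^{1/12-\epsilon}$ unless $P=NP$, and it cannot be approximated within $n^{1/4-\epsilon}$ unless $NP=ZPP$. Both results hold for acyclic graphs with $O(n)$ arcs and polynomially bounded weights, and both extend to the minimum label path problem in directed acyclic graphs. The reductions run in polynomial time and do not use the PCP theorem. The main tool is an entropy inequality for small subgraphs of a random permutation automaton.
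\end{abstract}

\section{Introduction}
\label{sec:intro}

A network under a Distributed Denial of Service (DDoS) attack can be protected by disabling links. A cheapest set of links that stops the attacker is a minimum cut, but such a cut may stop the legitimate users too. The {\em Connectivity Preserving Minimum Cut (CPMC)} problem of Duan and Xu~\cite{DX14} adds the requirement that designated partner nodes stay connected. This paper concerns its 3-node edge version (CPMEC) in directed graphs: a node $t$ must be cut off from two nodes $s_1,s_2$, and a path from $s_1$ to $s_2$ must survive.

Duan, Jafarian, Al-Shaer and Xu~\cite{DJAX14} reduced set cover to this problem and obtained hardness $\alpha\log n$ unless $P=NP$. They also indicated an extension to polylogarithmic factors. On the algorithmic side, Duan~\cite{Duan26} recently presented an $O(\sqrt n)$ approximation, for the equivalent form with all arcs reversed, and asked whether his guarantee is tight.

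Stronger lower bounds follow from work on related problems. As noted in~\cite{Duan26}, directed CPMEC contains the {\em minimum label path} problem~\cite{HMS07} in acyclic graphs, which asks for a path with the fewest distinct labels. Through series-parallel graphs it therefore contains the minimum monotone satisfying assignment problem for formulas. Dinur and Safra~\cite{DS04} proved that the latter is NP-hard to approximate within $2^{\log^{1-o(1)}n}$. With the PCP of Dinur, Harsha and Kindler~\cite{DHK15}, their approach gives $n^{1/(\log\log n)^{O(1)}}$ (see also~\cite{Hir22}). These factors are all $n^{o(1)}$. The exponent $1/4$ is known for minimum $k$-union~\cite{CDM17}, minimum color path~\cite{KLSS21} and red-blue set cover~\cite{CMV23}, each in its own size parameter, under average-case conjectures of Dense versus Random type.

This paper has two main results for weighted directed CPMEC. (1) Unless $P=NP$, which is the assumption of~\cite{DJAX14}, the problem has no $n^{1/12-\epsilon}$ approximation. (2) Unless $NP=ZPP$, it has no $n^{1/4-\epsilon}$ approximation. Thus the exponent $1/4$ needs neither an average-case conjecture nor a superpolynomial-time reduction. A gap to the upper bound of~\cite{Duan26} remains.

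The outer shape of our graph comes from~\cite{DX14,DJAX14}. A chain of gadgets joins $s_1$ to $s_2$, and the cut pays once for each label that the surviving path touches. The new part is inside the gadgets. There the path spells a word, and its labels are the states that two automata pass through while reading that word. If the input is satisfiable, one word serves every gadget. Otherwise the words have to differ again and again, and we prove that this forces many states. We use polynomial fingerprints in the manner of~\cite{KR87}. Charging for the symbols of an encoded witness is related to the use of dispersers by Umans~\cite{Umans99}. Result (1) relies on the counting argument behind the Johnson bound. Result (2) relies on a compression argument for random permutations, in the spirit of Gennaro and Trevisan~\cite{GT00}, which we apply at many scales.

Section~\ref{sec:hard} gives the reduction and derives the hardness results from one lemma on random automata. Section~\ref{sec:branch} proves that lemma. Section~\ref{sec:fw} lists open questions.

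\section{Hardness Results of Directed CPMEC}
\label{sec:hard}

We use the problem as defined in~\cite{DJAX14}.

\begin{definition}[\bf Directed 3-node CPMEC]
The input is a directed graph with $n$ nodes, positive integer arc weights, and three nodes $s_1,s_2,t$. A set of arcs is a {\em valid cut} if, once it is deleted, $t$ reaches neither $s_1$ nor $s_2$, and $s_1$ still reaches $s_2$. The goal is a valid cut of minimum weight $\OPT$.
\end{definition}

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$. Directed 3-node CPMEC has no polynomial time approximation algorithm with ratio
\begin{enumerate}
\item $n^{1/12-\epsilon}$, unless $P=NP$;
\item $n^{1/4-\epsilon}$, unless $NP=ZPP$.
\end{enumerate}
This holds even for acyclic graphs with $O(n)$ arcs and weights bounded by a polynomial in $n$.
\end{theorem}

\subsection{The Reduction}

We reduce from positive 1-in-3 SAT, which is NP-complete~\cite{Sch78}. An instance is a list of equations $x_i+x_{i'}+x_{i''}-1=0$ in $0/1$ variables. After padding, there are $\nu$ variables and at most $\nu$ equations, and $\nu$ is sufficiently large.

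Fix an integer $c\ge10$ and a prime $\Lambda\in[\nu^c,2\nu^c]$. Put
\begin{gather*}
M=54c^3,\qquad q=\Lambda^M,\qquad T=M\nu^2,\\
\gamma=\ln\Lambda,\qquad \lambda=\ln q=M\gamma .
\end{gather*}
Constants in $O(\cdot)$ may depend on $c$. For large $\nu$ we have $(T+2)^4\le\Lambda$ and $T^2\lambda^2=o(\Lambda)$. Entropies are measured in nats. We identify $\F_q$ with $\F_\Lambda^M$ as a vector space.

\emph{Words.} Let $g_j(x)\in\{-1,0,1,2\}$ be the left side of the $j$th equation. An assignment $x\in\{0,1\}^\nu$ {\em passes} $z\in\F_\Lambda$ if
\begin{equation}
\label{eq:test}
\textstyle\sum_j g_j(x)z^{j-1}=0\quad\text{in }\F_\Lambda .
\end{equation}
A solution passes every $z$. Any other assignment passes fewer than $\nu$ values.

Divide a word of $\{0,1\}^T$ into $\nu$ {\em rounds}, and each round into $M$ {\em blocks} of $\nu$ bits. The word is {\em valid} for $(a,b)\in\F_q^2$ if, in every round and for every $i$, the $i$th block passes the $i$th coordinate of $a+b$. Since $\nu^M\le q^{1/c}$, we have the following fact.

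\smallskip
\noindent $(*)$ If the instance is unsatisfiable, then any fixed content of a round is compatible with at most $q^{1/c}$ values of $a+b$.
\smallskip

\emph{Automata.} An {\em automaton} $\pi$ consists of permutations $\pi_{\tau,\sigma}$ of $\F_q$, for $1\le\tau\le T$ and $\sigma\in\{0,1\}$. Let $\Pi$ be the set of all automata. We view $\pi$ as a layered graph with nodes $(\tau,y)$, where $0\le\tau\le T$ and $y\in\F_q$. An arc marked $\sigma$ leads from $(\tau-1,y)$ to $(\tau,\pi_{\tau,\sigma}(y))$. Arcs with different marks are regarded as different. The {\em run} of a word is the path from $(0,0)$ whose marks spell that word.

A {\em system} consists of $2q$ automata: a {\em row} $\pi^a$ for each $a\in\F_q$, and a {\em column} $\bar\pi^b$ for each $b\in\F_q$. A {\em table} assigns to each pair $(a,b)$ a word $w_{ab}$ that is valid for it. The {\em support} of row $a$ is the union of the runs in $\pi^a$ of the words $w_{ab}$, $b\in\F_q$. The support of a column is defined symmetrically. The {\em cost} of the table is the total number of nodes in the $2q$ supports. Let $\opt$ be the minimum cost of a table.

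If the instance has a solution, the word that repeats it in every block is valid for all pairs. So for every system,
\begin{equation}
\label{eq:yes}
\text{satisfiable}\ \Longrightarrow\ \opt\le 2q(T+1).
\end{equation}

\begin{lemma}
\label{lem:graph}
Given a system, one can decide in time polynomial in $\nu$ whether a table exists. If it does, one can also construct an integer $\mu$ and an acyclic CPMEC instance with $n\le q^4\Lambda^2$ nodes, $O(n)$ arcs and polynomially bounded weights, such that
\[
(\mu+1)\,\opt\le\OPT<(\mu+1)(\opt+1).
\]
\end{lemma}

\begin{pf}
For each pair $(a,b)$ build a gadget with nodes $(\tau,y,\bar y,r)$, where $0\le\tau\le T$, $y,\bar y\in\F_q$ and $r\in\F_\Lambda$. Its start node is $(0,0,0,0)$. Reading a bit $\sigma$ at position $\tau$ changes $y$ to $\pi^a_{\tau,\sigma}(y)$ and $\bar y$ to $\bar\pi^b_{\tau,\sigma}(\bar y)$. For fixed $z$, the left side of~\eqref{eq:test} is an affine function of $x$, and $r$ accumulates its linear part over the current block. An arc that completes a block is present only if~\eqref{eq:test} holds, and it resets $r$ to $0$. The paths from the start node to layer $T$ then correspond to the words valid for $(a,b)$.

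Order the $q^2$ gadgets arbitrarily. Add an arc from $s_1$ to the first start node. From each layer-$T$ node add an arc to the next start node, or to $s_2$ in the last gadget. Call all arcs so far {\em inner}, give them weight $1$, and let $\mu$ be their number. Paths from $s_1$ to $s_2$ correspond to tables, so existence is a reachability test.

Next create a {\em label node} for each of the $2q^2(T+1)$ nodes of the $2q$ automata. Add an arc of weight $\mu+1$ from $t$ to each label node. The node $(\tau,y,\bar y,r)$ of gadget $(a,b)$ has two labels, namely $(\tau,y)$ in row $a$ and $(\tau,\bar y)$ in column $b$. It receives an arc of weight $2q^2(T+1)(\mu+1)$ from each of them. The graph is acyclic and has the stated size.

Given a table, delete the inner arcs outside its path and the arcs from $t$ to the labels of its path. This is a valid cut, which proves the upper bound. Conversely, take a valid cut and a surviving path from $s_1$ to $s_2$. If the cut contains an arc that leaves a label node, its weight is already at least $(\mu+1)\opt$. Otherwise it contains the arc from $t$ to every label of the path, and there are at least $\opt$ such labels.
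\end{pf}

\subsection{An Explicit System}

\begin{lemma}
\label{lem:det}
Let row $a$ and column $a$ both use the permutations $y\mapsto y+\sigma a^{\tau-1}$. If the instance is unsatisfiable, every table has cost more than $qL_0$, where $L_0=q^{1/3}/\Lambda$.
\end{lemma}

\begin{pf}
Suppose a table has cost at most $qL_0$. An automaton {\em covers} a word of length at most $T$ if the run of that word ends in its support. Put $\delta=1/(16TL_0)$. Call a word {\em heavy} if at least $\delta q$ of the $2q$ automata cover it. The empty word is heavy.

The state reached by a word is the value at $a$ of the polynomial whose coefficients are its bits. So two distinct words of equal length end at the same node in at most $2T$ automata. Let $K=2L_0/\delta=32TL_0^2$, which is an integer. If some length had $K$ heavy words, inclusion and exclusion would give
\[
qL_0\ge K\delta q-K^2T=2qL_0-1024\,T^3L_0^4 .
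\]
This says $\Lambda^3\le1024\,T^3$, which is false. Hence each length has fewer than $K$ heavy words.

If $w_{ab}$ is not heavy, consider its shortest prefix that is not heavy. This prefix extends a heavy word by one bit, so there are at most $2TK$ candidates for it. Both row $a$ and column $b$ cover the prefix. A candidate is covered by fewer than $\delta q$ automata, so it serves at most $(\delta q/2)^2$ pairs. Thus at most $2TK(\delta q/2)^2=q^2/16$ pairs have a word that is not heavy.

By $(*)$, the heavy words of length $T$ serve at most $Kq^{1+1/c}\le32Tq^{5/3+1/c}=o(q^2)$ pairs. The two bounds add up to less than $q^2$, a contradiction.
\end{pf}

\subsection{A Random System}

From now on let $L=q^{1-3/c}$. If the words in a row differ often and the support stays small, then their runs must merge often. In a random automaton, only a rare choice of words produces such merges. The next lemma makes this quantitative: describing a word costs strictly more than the branching of the runs, even with the help of side information that says little about the automaton.

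\begin{lemma}
\label{lem:branch}
Let $\omega$ be a finite random variable that determines an automaton $\pi$. Given $\omega$, let $(X_j,C_j)$, $j\ge0$, be independent and identically distributed finite random variables with $X_j\in\{0,1\}^T$. Let $P_j$ be the run of $X_j$ in $\pi$. Assume:
\begin{itemize}
\item[(A)] the union of all runs that have positive probability given $\omega$ has at most $L$ nodes in expectation;
\item[(B)] $H(\pi\mid C_1,\dots,C_s)\ge\ln|\Pi|-s$ for all $s\ge1$.
\end{itemize}
Let $Y_\tau$ be the node of $P_0$ in layer $\tau$, let $X_{0,\tau}$ be the $\tau$th bit of $X_0$, and put
\[
B=\sum_{\tau=1}^T H(X_{0,\tau}\mid Y_{\tau-1},\omega).
\]
Then $H(X_0\mid C_0)\ge\bigl(1+\frac1{2c}\bigr)B-O(\lambda)$.
\end{lemma}

We prove this in Section~\ref{sec:branch}. In the application, a word can be described through its column, so the columns must branch more than the rows. The reverse must hold as well.

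\begin{lemma}
\label{lem:rand}
Choose the $2q$ automata independently and uniformly from $\Pi$. If the instance is unsatisfiable, then with probability at least $1/2$ every table has cost more than $qL$.
\end{lemma}

\begin{pf}
Suppose that a table of cost at most $qL$ exists with probability more than $1/2$. Condition on this event, and fix one such table for each system in the event.

For a fixed system and row $a$, define the {\em branching} of the row as follows. Choose $b$ uniformly, and sum over $\tau$ the entropy of bit $\tau$ of $w_{ab}$ given the node of its row run in layer $\tau-1$. Let $B_{\rm row}$ be the average branching over $a$ and the conditioned system. Define $B_{\rm col}$ symmetrically.

\emph{The branching is large.} Fix the system and $a$. By $(*)$, each round of $w_{ab}$ has entropy at least $(1-1/c)\lambda$. By the chain rule, this entropy is at most the entropy of the node at the start of the round plus the branching terms of that round. The entropy of a node is at most the logarithm of the support size. By concavity, the average of this logarithm over $a$ is at most $\ln L=(1-3/c)\lambda$. Summing over the $\nu$ rounds gives
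\begin{equation}
\label{eq:large}
B_{\rm row}\ge2\nu\lambda/c .
\end{equation}

\emph{The branching is small.} Let $\omega$ consist of the conditioned system and an independent uniform $a$, and let $\pi=\pi^a$. Choose $b_0,b_1,\dots$ uniformly and independently of each other and of $\omega$. Put $X_j=w_{ab_j}$. Let $C_j$ be the support of column $b_j$, with each arc annotated by the number of $a'$ for which the column run of $w_{a'b_j}$ uses it. Then $B=B_{\rm row}$, and (A) holds.

A column support has at most $2L$ arcs in expectation, so
\[
H(C_j)\le\ln(2Tq+1)+2L\ln(2Tq^3)\le q-1 .
\]
After the conditioning, the $q$ rows have joint entropy at least $q\ln|\Pi|-\ln2$. The index $a$ is independent of the system and of $C=(C_1,\dots,C_s)$, taken together. Therefore
\begin{align*}
H(\pi\mid C)&\ge\frac1q\sum_{a'}H(\pi^{a'}\mid C)\\
&\ge\ln|\Pi|-\frac{\ln2+s(q-1)}q\ge\ln|\Pi|-s,
\end{align*}
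which is (B).

The annotated support $C_0$ defines a distribution $\rho$ on words: walk from $(0,0)$ and choose each arc with probability proportional to its annotation. For a fixed system and column $b_0$, the average of $-\ln\rho(w_{ab_0})$ over $a$ is exactly the branching of that column. Entropy is at most cross entropy, so $H(X_0\mid C_0)\le B_{\rm col}$. Lemma~\ref{lem:branch} now gives
\[
B_{\rm col}\ge\bigl(1+\tfrac1{2c}\bigr)B_{\rm row}-O(\lambda).
\]
The same argument, applied to the same tables, gives this inequality with rows and columns exchanged. Adding the two yields $B_{\rm row}+B_{\rm col}=O(\lambda)$. This contradicts~\eqref{eq:large} for large $\nu$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:main}]
For part 1 use the explicit system and put $L^*=L_0$. For part 2 use a random system and put $L^*=L$. If no table exists, the instance is unsatisfiable and we reject. Otherwise build the graph of Lemma~\ref{lem:graph}. We have
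\[
n\le q^{4+2/M},\quad \frac{L_0}\Lambda=q^{1/3-2/M},\quad \frac L\Lambda=q^{1-3/c-1/M}.
\]
So if $c$ is large in terms of $\epsilon$, the ratio of the supposed algorithm is at most $L^*/\Lambda$. Run the algorithm, and accept if its cut has weight at most $(\mu+1)qL^*$.

For a satisfiable instance, \eqref{eq:yes} gives $\OPT\le(\mu+1)q\Lambda$, so we always accept. For an unsatisfiable instance we reject whenever $\opt>qL^*$. In part 1 this always holds, by Lemma~\ref{lem:det}, and hence $P=NP$. In part 2 it holds with probability at least $1/2$, by Lemma~\ref{lem:rand}. The permutations can be sampled in expected polynomial time. Hence $NP\subseteq coRP$, which implies $NP=ZPP$.
\end{pf}

\begin{corollary}
Let $\epsilon>0$. In directed acyclic graphs with $m$ arcs and one label per arc, minimum label path cannot be approximated within $m^{1/12-\epsilon}$ unless $P=NP$, or within $m^{1/4-\epsilon}$ unless $NP=ZPP$.
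\end{corollary}

\begin{pf}
Keep only the inner arcs and give them one common label. Replace each gadget node by a path of two arcs that carry its two labels. The optimum is $\opt+1$, and $m\le q^4\Lambda^2$. The preceding proof applies.
\end{pf}

\section{Branching in Random Automata}
\label{sec:branch}

This section proves Lemma~\ref{lem:branch}. We intersect one run with the union of a growing sample of other runs. Branching breaks the intersection into many components. At each sample size, a compression argument charges the gaps between these components to the entropy of the word. A potential function then lets us add the charges from different sample sizes.

Put $\kappa=M/c=54c^2$ and $J=M-3\kappa$, so that $L=\Lambda^J$. A {\em sample} is a triple $(X_j,C_j,P_j)$. Let $m_0=0$ and $m_i=\Lambda^{i-1}$ for $i\ge1$, and let
\[
G_i=P_1\cup\dots\cup P_{m_i}.
\]
Unions and intersections are taken on both nodes and arcs. The components of a subgraph of a run are paths, possibly single nodes. Their number equals the number of nodes minus the number of arcs.

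For a run $P$ and $i\le l$, let $Z_{i,l}(P)$ be the union of those components of $P\cap G_l$ that contain a node of $G_i$. The number of these components is nondecreasing in $i$ and nonincreasing in $l$. (It is a persistent Betti number in the sense of~\cite{ELZ02}, although we need nothing from that theory.) Let $R(i,l)$ be its expectation for $P=P_0$.

Let $p(s)$ be the expected number of components of $P_0\cap(P_1\cup\dots\cup P_s)$, and define
\[
N_i=\max_{\Lambda^i\le u\le\Lambda^{i+1}}\frac1u\sum_{s=0}^{u-1}p(s),
\qquad N=\sum_{i=0}^{J}N_i .
\]
We will use the elementary bound
\begin{equation}
\label{eq:elem}
f(1-f)^s\le1/(s+1)\qquad(0\le f\le1).
\end{equation}

\begin{lemma}
\label{lem:pieces}
We have $B\le(\gamma+3)N+1$. Also $R(i,l)\le2$ whenever $l\ge J+2$.
\end{lemma}

\begin{pf}
Let $d(s)$ be the expected number of arcs of $P_0$ that are outside $P_1\cup\dots\cup P_s$ and have their tail in it. Each component ends at such a tail or in layer $T$. So $d(s)\le p(s)\le d(s)+1$.

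Let $f(\cdot)$ be the probability, given $\omega$, that a run contains a given node or arc. Let $e_\tau$ be the $\tau$th arc of $P_0$. Then
\[
d(s)=\E\sum_{\tau}\bigl[(1-f(e_\tau))^s-(1-f(Y_{\tau-1}))^s\bigr].
\]
Since $\sum_{s\ge1}(1-f)^s/s=-\ln f$, we obtain
\[
\sum_{s\ge1}\frac{d(s)}s=\E\sum_\tau\ln\frac{f(Y_{\tau-1})}{f(e_\tau)}=B .
\]
By (A), at most $2L$ arcs have $f>0$ in expectation. So~\eqref{eq:elem} gives $d(s)\le2L/(s+1)$. For $l\ge J+2$ it follows that $R(i,l)\le p(m_l)\le2$. It also follows that the terms with $s\ge\Lambda^{J+1}$ contribute at most $2/\Lambda\le1$ to $B$.

For the other terms, let $v=\Lambda^i$, $v'=\Lambda^{i+1}$ and $\Sigma(u)=\sum_{s<u}p(s)$. We have $\Sigma(u)\le uN_i$ for $v\le u\le v'$. Summation by parts gives
\[
\sum_{s=v}^{v'-1}\frac{p(s)}s\le\frac{\Sigma(v')}{v'-1}+\sum_{s=v+1}^{v'-1}\frac{\Sigma(s)}{s(s-1)}\le(\gamma+3)N_i .
\]
Summing over $0\le i\le J$ finishes the proof.
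\end{pf}

We now define the potential. Let $k$ be an integer with $\kappa+3\le k\le2\kappa-3$, to be chosen later. For $i\ge k$ put
\[
V_i(P)=Z_{i-k+3,\,i}(P),\qquad A_i=R(i-k+3,\,i+3).
\]
For $i<k$ put $V_i(P)=\emptyset$ and $A_i=0$. Let $W_i$ be the list of samples $1,\dots,2m_i$, and let $\theta=1+1/c$. Define
\begin{align*}
h_i&=H\bigl(X_0,V_i(P_0)\mid W_i,C_0\bigr),\\
\psi_i&=\theta(i+1)\gamma,\qquad\quad \Phi_i=h_i-\psi_iA_i,\\
\Delta_i&=R(i+3,i+k)-R(i,i+k+3).
\end{align*}
For $i\le J+k$ we have $\psi_i\le\theta(M-\kappa)\gamma\le\lambda$.

\begin{lemma}
\label{lem:step}
For $0\le i\le J$ we have $R(i,i+3)\le N_i+1$ and
\[
\Phi_{i+k}\le\Phi_i-(\theta k-1)\gamma N_i+2\lambda\Delta_i+\gamma .
\]
\end{lemma}

\begin{pf}
Let $u$ attain the maximum in $N_i$. Then
\begin{equation}
\label{eq:scales}
\Lambda m_i\le u\le m_{i+3}/\Lambda,\qquad u\le q/\Lambda .
\end{equation}
Draw $u$ extra samples $(X'_j,C'_j,P'_j)$, $1\le j\le u$, independently given $\omega$. Put
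\begin{gather*}
U_j=V_{i+k}(P'_j)=Z_{i+3,i+k}(P'_j),\\
F_j=U_1\cup\dots\cup U_j,\qquad Q_j=(X'_j,U_j),\\
Q=(Q_1,\dots,Q_u),\qquad S=(W_i,C'_1,\dots,C'_u).
\end{gather*}
Let $\xi\le uT$ be the expected number of arcs of $F_u$. We bound $H(Q\mid S)$ from both sides.

\emph{Step 1: lower bound.} Write $G=G_{i+k}$. Then
\[
H(Q\mid S)=H(Q\mid G,S)+\MI(Q;G\mid S).
\]
The samples $1,\dots,m_{i+k}$, the $u-1$ extra samples other than the $j$th, and $C'_j$ together determine $G$, $S$ and $Q_1,\dots,Q_{j-1}$. This list has at most $2m_{i+k}$ full samples. By exchangeability, the entropy of $Q_j$ given the list is at least $h_{i+k}$. Hence $H(Q\mid G,S)\ge uh_{i+k}$.

Draw $Q^*$ from the conditional law of $Q$ given $(G,S)$, conditionally independently of $\pi$. The arcs listed in $Q^*$ lie in $G$, so they are arcs of $\pi$. At most $u$ of them belong to any one permutation. At most $|\Pi|(q-u)^{-r}$ automata contain a given set of $r$ such arcs. Therefore
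\[
H(\pi\mid Q^*,S)\le\ln|\Pi|-\xi\ln(q-u)\le\ln|\Pi|-\xi\lambda+u,
\]
where we used $\ln(q-u)\ge\lambda-2/\Lambda\ge\lambda-1/T$.

On the other hand, $S$ consists of $2m_i+u$ of the variables $C_j,C'_j$ and of $2m_i$ runs, which determine their words. A run has entropy at most $T\ln(2q)$. By (B) and~\eqref{eq:scales},
\begin{align*}
H(\pi\mid S)&\ge\ln|\Pi|-(2m_i+u)-2m_iT\ln(2q)\\
&\ge\ln|\Pi|-2u .
\end{align*}
Data processing gives
\[
\MI(Q;G\mid S)=\MI(Q^*;G\mid S)\ge\MI(Q^*;\pi\mid S)\ge\xi\lambda-3u .
\]
Altogether,
\begin{equation}
\label{eq:lower}
H(Q\mid S)\ge uh_{i+k}+\xi\lambda-3u .
\end{equation}

\emph{Step 2: upper bound.} Let $\alpha_j$ and $\beta_j$ be the numbers of components of $U_j$ and of $U_j\cap F_{j-1}$. Let $\chi_j$ be the number of components of $U_j\cap F_{j-1}$ that meet $V_i(P'_j)$. Let $\xi_j$ be the number of arcs of $U_j$ outside $F_{j-1}$. Then $\sum_j\E\xi_j=\xi$, and $U_j$ has exactly $\xi_j+\alpha_j-\beta_j$ nodes outside $F_{j-1}$.

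Given $S$, the pair $(X'_j,V_i(P'_j))$ has entropy at most $h_i$. Given this pair and $F_{j-1}$, the following data determine $U_j$.
\begin{enumerate}
\item The numbers $\alpha_j,\beta_j$, and the first and last layer of each component of $U_j$ and of $U_j\cap F_{j-1}$. This costs at most $(2\alpha_j+2\beta_j+2)\ln(T+2)$.
\item The first node of each component of $U_j\cap F_{j-1}$ that misses $V_i(P'_j)$. A layer of $F_{j-1}$ has at most $u$ nodes, so this costs at most $(\beta_j-\chi_j)\ln u$.
\item The nodes of $U_j$ outside $F_{j-1}$, at a cost of $\lambda$ each.
\end{enumerate}
Indeed, $U_j$ and $V_i(P'_j)$ lie on the same run, so item 1 tells which components meet $V_i(P'_j)$. After item 2 we know one node in each component of $U_j\cap F_{j-1}$. Because $\pi$ consists of permutations, a node of $F_{j-1}$ has at most one outgoing and one incoming arc with a given mark. So each component is recovered by following $X'_j$ forward and backward in $F_{j-1}$. Item 3 supplies the remaining nodes. The arcs then follow from item 1 and $X'_j$.

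At each point of this description, the set of options is known from the earlier data. So the conditional entropy of $U_j$ is at most the expected cost. Sum over $j$ and compare with~\eqref{eq:lower}. The term $\xi\lambda$ cancels. Taking $j$ uniform in $\{1,\dots,u\}$ and dropping the subscript, we get
\begin{equation}
\label{eq:mid}
h_{i+k}\le h_i+3+\E\Gamma,
\end{equation}
where
\[
\Gamma=(2\alpha+2\beta+2)\ln(T+2)+(\beta-\chi)\ln u+(\alpha-\beta)\lambda .
\]

\emph{Step 3: comparing the counts.} Let $P=P'_j$ and $G'=P'_1\cup\dots\cup P'_{j-1}$. Call the outcome {\em good} if
\[
P\cap G_i\subseteq P\cap G'\subseteq P\cap G_{i+3}.
\]
Consider any one of the $2T+1$ nodes and arcs of $P$. By~\eqref{eq:elem} and a union bound, it lies in $G_i$ and not in $G'$ with probability at most $m_i/j$. It lies in $G'$ and not in $G_{i+3}$ with probability at most $u/m_{i+3}$. Averaging over $j$ and using~\eqref{eq:scales}, the outcome fails to be good with probability at most
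\[
\eta=(2T+1)(\lambda+2)/\Lambda .
\]

Let $\beta^*$ count the components of $P\cap G'$, and let $\alpha^*$ count those of $Z_{i,i+k+3}(P)$. Let $\chi^*$ count those of $Z_{i-k+3,i+3}(P)$, with $\chi^*=0$ if $i<k$. By the definitions and monotonicity, $\alpha^*\le\alpha$ and
\begin{equation}
\label{eq:means}
\begin{gathered}
\E\beta^*=N_i,\qquad \E\chi^*=A_i,\\
\E\alpha^*\le A_{i+k},\qquad \E(\alpha-\alpha^*)=\Delta_i .
\end{gathered}
\end{equation}

Suppose the outcome is good. A node or arc common to $P$ and $P'_l$, with $l<j$, lies in $G_{i+3}$. Hence it lies in both $U_j$ and $U_l$. So $U_j\cap F_{j-1}=P\cap G'$, and $\beta=\beta^*$.

Each component of $Z_{i,i+3}(P)$ contains a node of $G_i$, and so it contains a component of $P\cap G'$. Thus $Z_{i,i+3}(P)$ has at most $\beta^*$ components, and in particular $\alpha^*\le\beta^*$. Taking expectations gives $R(i,i+3)\le N_i+(T+1)\eta\le N_i+1$, which is the first claim.

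Similarly, for $i\ge k$, each component of $Z_{i-k+3,i+3}(P)$ contains a node of $G_{i-k+3}$. For a good outcome this node lies in both $V_i(P)$ and $P\cap G'$, and different components give different components of $P\cap G'$. Hence $\chi^*\le\chi\le\beta^*$, which also holds for $i<k$.

Recall that $4\ln(T+2)\le\gamma$, $\ln u\le\psi_i$ and $\psi_{i+k}\le\lambda$. For a good outcome, the three terms of $\Gamma$ are therefore at most
\begin{gather*}
\gamma\beta^*+\lambda(\alpha-\alpha^*)+\gamma/2,\qquad \psi_i(\beta^*-\chi^*),\\
\text{and}\quad\lambda(\alpha-\alpha^*)-\psi_{i+k}(\beta^*-\alpha^*),
\end{gather*}
respectively. Since $\psi_{i+k}-\psi_i=\theta k\gamma$, this gives
\begin{align*}
\Gamma\le{}&\psi_{i+k}\alpha^*-\psi_i\chi^*-(\theta k-1)\gamma\beta^*\\
&+2\lambda(\alpha-\alpha^*)+\gamma/2 .
\end{align*}
Both sides are always $O(T\lambda)$ in absolute value. So the inequality holds in expectation up to an error $O(T\lambda\eta)$, which is at most $1$. The second claim follows from~\eqref{eq:mid}, \eqref{eq:means} and $4\le\gamma/2$.
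\end{pf}

\begin{pf}[Proof of Lemma~\ref{lem:branch}]
We first choose $k$. Let $D(l)=\sum_{i=0}^JR(i,i+l)$. This function is nonnegative and nonincreasing. The first claim of Lemma~\ref{lem:step}, which does not involve $k$, gives $D(3)\le N+M$. By Lemma~\ref{lem:pieces},
\[
\sum_{i=0}^J\Delta_i\le D(k-3)-D(k+3)+6 .
\]
Over the $\kappa/6$ values $k=\kappa+3,\kappa+9,\dots,2\kappa-3$, the differences $D(k-3)-D(k+3)$ sum to at most $N+M$. So we can fix $k$ with
\[
\sum_{i=0}^J\Delta_i\le6N/\kappa+O(1).
\]

For $i<k$ we have $\Phi_i\le H(X_0\mid C_0)$. For $J<i\le J+k$, Lemma~\ref{lem:pieces} gives $A_i\le2$, so $\Phi_i\ge-2\lambda$. Summing Lemma~\ref{lem:step} over $0\le i\le J$ therefore gives
\[
(\theta k-1)\gamma N\le kH(X_0\mid C_0)+12\lambda N/\kappa+O(\lambda).
\]
Divide by $k\ge\kappa$ and use $\lambda=M\gamma$:
\[
H(X_0\mid C_0)\ge\Bigl(\theta-\frac1\kappa-\frac{12M}{\kappa^2}\Bigr)\gamma N-O(\lambda).
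\]
The factor in parentheses is at least $1+\frac1c-\frac{13}{54c}\ge1+\frac3{4c}$. By Lemma~\ref{lem:pieces}, $\gamma N\ge\frac\gamma{\gamma+3}(B-1)$. Since $\gamma$ tends to infinity with $\nu$, the lemma follows.
\end{pf}

\section{Future Work}
\label{sec:fw}

Several questions remain open.
\begin{itemize}
\item Assuming $NP\ne ZPP$, the best exponent for directed CPMEC lies between $1/4$ and $1/2$. A better analysis of our construction cannot narrow this range. Every table costs between $2q(T+1)$ and $2q^2(T+1)$, and the graph has more than $q^4$ nodes.
\item Randomness is used only to choose the automata. An explicit system with the property in Lemma~\ref{lem:rand} would give the exponent $1/4$ under $P\ne NP$.
\item The gadgets depend on arc directions, because a path that can move backward need not spell a word. Our results therefore do not cover the undirected node cut problem of~\cite{DX14} or the undirected multiple-partner problem of~\cite{DJAX14}. It would be interesting to adapt the method to the node cut problem.
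\end{itemize}

\end{document}
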